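# Approximating the Width, Smallest Enclosing Cylinder, and Minimum-Width Annulus in Linear Time: Near-Optimal Orders under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear-time approximation scheme of order $c$ finds a $(1+\varepsilon)$-factor approximation for $n$ points in time $\varepsilon^{-c}n\log^{O(1)}(1/\varepsilon)$. We ask how small $c$ can be, in a fixed dimension $d$, for (a) width, (b) smallest enclosing cylinder, and (c) minimum-width annulus. Assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, we prove $c\ge d/2-\sqrt{2d}$ for (a) and (c), and $c\ge d/2-1$ for (b). The bound for (b) is within $1/2$ of Chan's algorithm. For (a) and (c), we give Monte Carlo schemes of order $d/2-\sqrt{d/2}+O(1)$. Under the hypothesis, their best randomized order is therefore $d/2-\Theta(\sqrt d)$.

**Keywords:** geometric optimization, approximation algorithms, conditional lower bounds, width, roundness

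## 1 Introduction

This paper concerns the price of accuracy in linear-time shape fitting. The input is a set $P$ of $n$ points in $\mathbb R^d$, with $d$ fixed, and we seek one of the following.

**Width:** the least distance between two parallel hyperplanes that have $P$ between them.

**Smallest enclosing cylinder:** the least $z$ such that some line is within distance $z$ of all points of $P$.

**Minimum-width annulus:** the least difference between the radii of two concentric spheres that have $P$ between them. Parallel hyperplanes are allowed as a limiting case.

We use the terminology of Chan [5]. Write $E=1/\varepsilon$, and let $O^*$ suppress powers of $\log E$. A $(1+\varepsilon)$-factor algorithm is a *linear-time approximation scheme (LTAS) of order $c$* if it takes $O^*(E^cn)$ time, and a *strong LTAS* if it takes $O^*(n+E^c)$ time. Chan tabulated upper bounds on both kinds of order and left lower bounds open. We address the first kind, which is decided by inputs with few points relative to the accuracy requested.

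**Known Algorithms.** Duncan *et al.* [10] approximated the width by solving one linear program for each of $O(E^{(d-1)/2})$ directions. Chan [5] obtained the same order, $(d-1)/2$, for the cylinder, and order $d$ for the annulus. His refinements through data structures and exact algorithms subtract only $O(1)$ from these numbers.

Later work concentrated on strong schemes [1, 6]. The best bound for the width is $O(n\log E+E^{(d-1)/2+\delta})$ for any $\delta>0$, due to Arya *et al.* [3]. Balancing it against the exact $O(n^{\lceil d/2\rceil})$ algorithm again gives an LTAS of order $d/2-O(1)$. We know of no smaller order for any of the three problems.

**Known Lower Bounds.** The closest results treat $d$ as a parameter. Giannopoulos *et al.* [12] proved the cylinder problem W[1]-hard. Knauer *et al.* [14] did the same for the width and for maximizing the norm over a polytope. They also excluded $f(d)(nE)^{O(1)}$-time schemes for norm maximization, unless FPT = W[1]. These results do not determine the coefficient of $d$ in the order.

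**New Results.** By SETH [13] we mean the following hypothesis: for every $\delta>0$ there is a $w$ such that no bounded-error randomized algorithm decides satisfiability of $w$-CNF formulas on $\nu$ variables in $O(2^{(1-\delta)\nu})$ time. We prove:

1. Under SETH, every LTAS for the width or the annulus has order at least $d/2-\sqrt{2d}$.

2. Unconditionally, there are Monte Carlo LTASs of order $d/2-\sqrt{d/2}+2$ for the width and $d/2-\sqrt{d/2}+7$ for the annulus.

3. For $n\le E^s$ points, where $s\ge1/2$, the width can be approximated in Monte Carlo time $O^*(n+E^{d/2-d/(8s+8)+1})$. Under SETH, time $O(E^c)$ is impossible if $c<d/2-d/(2s+1)-1$.

4. Under SETH, every LTAS for the cylinder has order at least $d/2-1$. More generally, for $1\le j\le d-2$ and $\delta>0$, the best-fitting $j$-flat of $n\le E^{j/2}$ points cannot be approximated in $O(E^{j(d-j)/2-\delta})$ time.

| problem | previous order | new order (Monte Carlo) | lower bound (SETH) |
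|---|---|---|---|
| width | $d/2-O(1)$ | $d/2-\sqrt{d/2}+2$ | $d/2-\sqrt{2d}$ |
| cylinder | slightly below $(d-1)/2$ | – | $d/2-1$ |
| annulus | $d-O(1)$ | $d/2-\sqrt{d/2}+7$ | $d/2-\sqrt{2d}$ |

Table 1: Upper and lower bounds on the order of an LTAS.

Thus the width and the cylinder, which have nearly identical algorithms in [5], have different optimal orders for large $d$ under SETH. We do not determine the coefficient of $\sqrt d$, and we prove nothing about the diameter. The new algorithms improve on the old ones only when $d$ is large.

Our algorithms are stated for the real RAM. They always return a feasible solution, and it is a $(1+\varepsilon)$-factor approximation with probability at least $2/3$. The hard instances have $O(\log E)$-bit coordinates. As usual, the lower bounds concern algorithms whose operations on such inputs can be simulated with polylogarithmic overhead.

**Techniques.** We encode a truth assignment as a polynomial curve $A(z)$ of degree less than $t$ in $\mathbb R^b$, in such a way that each clause depends on one point of the curve. Encoding assignments by residues goes back to Stockmeyer and Meyer [16], and Chinese remaindering was used for geometric lower bounds by Chen [8].

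To keep $A(z)$ away from a forbidden point by a linear inequality, we need $\|A(z)\|^2$ as an extra variable. The key observation is that these quantities, for all $z$ together, form one polynomial with $2t-1$ coefficients. We therefore lose about $2t$ dimensions and use about $E^{b/2}$ points, where $bt\approx d$. Balancing the two losses produces the square root.

The algorithm rests on a dichotomy. If the normal cone at the optimum is thin, a few constraints nearly determine the optimum. If it is thick, a random point is comparatively likely to project close to the optimum.

## 2 Curves through Prescribed Sets

All our reductions start from one intermediate problem. Its simplest case, a line through prescribed sets on parallel lines, is a relative of the $k$-GeomBase problem used by Fischer [11].

Fix integers $b\ge1$ and $t\ge2$, and a set $I\subseteq\{1,\dots,b\}\times\{0,\dots,t-1\}$ of size $k>b$. View $x\in\mathbb R^I$ as a $b\times t$ matrix that is zero outside $I$, and let $\|x\|$ be the Euclidean norm of its entries. Let $\lambda(z)\in\mathbb R^t$ be the vector of Lagrange basis polynomials for the nodes $0,\dots,t-1$. Then
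$$A_x(z)=x\lambda(z)$$
is the curve of degree less than $t$ that passes through the columns of $x$. For a function $f$, let $\langle f\rangle$ be the average of $f(0),\dots,f(2t-2)$.

**Lemma 2.1** *Fix $w$ and $\gamma>0$. Given a $w$-CNF formula on $\nu$ variables, we can compute in $O(2^{\gamma\nu})$ time numbers $N,\Lambda\ge1$ with $N=O(2^{\nu/k})$ and $\Lambda=O(2^{\gamma\nu})$, a set $Z\supseteq\{0,\dots,2t-2\}$ of $O(1)$ integers, and polynomial-time membership tests for sets $S_z\subseteq\mathbb Z^b$ $(z\in Z)$, such that:*

*(a) if the formula is satisfiable, some $x\in\mathbb R^I$ with $\|x\|\le N$ has $A_x(z)\in S_z$ for all $z\in Z$;*

*(b) if some $x\in\mathbb R^I$ has $\operatorname{dist}(A_x(z),S_z)<1/(2\Lambda)$ for all $z\in Z$, the formula is satisfiable;*

*(c) for all $z\in Z$, we have $\sqrt t\,\|\lambda(z)\|\le\Lambda$, and $|f(z)|\le\Lambda\langle|f|\rangle$ for every polynomial $f$ of degree at most $2t-2$.*

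**Proof:** Let $g$ be a large constant, and assume that $\nu$ is large. Split the variables into $kg$ groups of size at most $\lceil\nu/(kg)\rceil$, and place $g$ groups at each position of $I$. Let $M=2^{\lceil\nu/(kg)\rceil}$, and give each group $G$ its own prime $q_G\in[M,2M]$. A residue modulo $q_G$ names an assignment to $G$ through its low-order bits.

An integer matrix $x$ now encodes a full assignment, in which a group $G$ at position $(i,j)$ receives the assignment named by $x_{ij}\bmod q_G$. By the Chinese remainder theorem, every assignment has an encoding of norm at most $N=\sqrt k\,(2M)^g=O(2^{\nu/k})$.

For a clause $C$, let $z_C$ be the least nonnegative integer such that
$$z_C\equiv j\pmod{q_G}\qquad\text{whenever a group $G$ at position $(i,j)$ meets $C$.}$$
Then $z_C\le(2M)^w$. It depends only on which groups meet $C$, so it takes $O(1)$ values. Let $Z$ consist of these values and $0,\dots,2t-2$.

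The entries of $\lambda$ are integers at integer arguments, and their coefficients have denominators dividing $(t-1)!$. Since $q_G>t$, it follows for every integer $x$ and every $G$ as above that
$$A_x(z_C)_i\equiv A_x(j)_i=x_{ij}\pmod{q_G}.$$
Say that $v\in\mathbb Z^b$ *passes* $C$ if the assignments named by these residues $v_i\bmod q_G$ satisfy $C$. Let $S_z$ be the set of vectors that pass all clauses with $z_C=z$. An integer $x$ then encodes a satisfying assignment exactly when $A_x(z)\in S_z$ for all $z\in Z$. This proves (a).

By Lagrange interpolation, (c) holds for some $\Lambda=O(M^{2wt})$, which is $O(2^{\gamma\nu})$ if $g$ is large enough. The time bound also follows, since sieving for the primes dominates.

For (b), round the columns $A_x(0),\dots,A_x(t-1)$ to obtain $\bar x\in\mathbb Z^I$ with $\|x-\bar x\|<\sqrt t/(2\Lambda)$. By (c), $\|A_x(z)-A_{\bar x}(z)\|<1/2$. So $A_{\bar x}(z)$ is an integer vector at distance less than 1 from $S_z$, and it belongs to $S_z$. $\square$

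The reductions share the following parameters, where $C_0$ is a sufficiently large constant:
$$h=\frac1{10\Lambda^2N},\qquad r=\frac h{4\Lambda},\qquad\beta=\frac r{3\Lambda},\qquad E=C_0(\Lambda/\beta)^2 .$$
From now on, a *curve* means $A_x$ for some $x\in\mathbb R^I$. After scaling by $h$, the lemma gives two facts.

- **(Y)** If the formula is satisfiable, there is a curve $U=hA_x$ with $\|hx\|\le1$ such that $U(z)\in hS_z$ and $\|U(z)\|\le1/(10\Lambda)$ for all $z\in Z$.
- **(N)** If a curve $U$ has $\operatorname{dist}(U(z),hS_z)<2r$ for all $z\in Z$, the formula is satisfiable.

Call a fitting problem *$(b,k)$-hard* if for no $\delta>0$ can it be approximated in $O(E^{k/2-\delta})$ time on all inputs with $n\le E^{b/2}$. Every LTAS for such a problem has order at least $(k-b)/2$.

**Lemma 2.2** *Consider any of our fitting problems. Suppose that, for all $w$ and $\gamma$, the output of Lemma 2.1 can be turned into $O((\Lambda/\beta)^b)$ points of norm $E^{O(1)}$, in time $(\Lambda/\beta)^b\nu^{O(1)}$. Suppose that the optimum is at most a known number $\tau\le2$ if the formula is satisfiable, and at least $\tau+\beta^2/4$ otherwise. Then, under SETH, the problem is $(b,k)$-hard.*

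**Proof:** Rounding the coordinates to precision $E^{-2}$ changes the optimum by $O(E^{-2})$. For large $C_0$ there are at most $E^{b/2}$ points, and a $(1+1/E)$-factor approximation decides the formula.

Suppose that this takes $O(E^{k/2-\delta})$ time, where we may assume $\delta\le1/2$. We have $b\le k-1$ and $E=O(\Lambda^{10}N^2)=O(2^{(2/k+10\gamma)\nu})$. The total time is therefore at most $2^{(1-2\delta/k+5k\gamma)\nu}\nu^{O(1)}$. For small $\gamma$ this is $O(2^{(1-\delta/k)\nu})$, whatever $w$ is. $\square$

## 3 Width

**Lower Bound (Curves + Lifting).** As in [14], we use a point set with $P=-P$. Its width is $2/\sup_{X\in K}\|X\|$, where
$$K=\{X:\ |p\cdot X|\le1\ \ (\forall p\in P)\}.$$

Let $d=k+2t-1$. Identify $\mathbb R^d$ with the space of triples $X=(A,\xi,\eta)$, where $A$ is a curve, $\xi\in\mathbb R$, and $\eta$ is a polynomial of degree at most $2t-2$ with $\langle\eta\rangle=0$. The Euclidean norm is
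$$\|X\|^2=\langle\|A\|^2\rangle+\xi^2+\langle\eta^2\rangle .$$
Put $\sigma=1+\xi$ and $y=1-\xi+E\eta$. The polynomial $y$ is meant to equal $\|A\|^2/\sigma$. The factor $E$ lets us vary its shape at almost no cost in norm.

Let $V\subset\mathbb R^b$ be a grid of $O((\Lambda/\beta)^b)$ points, each of norm at most $2\Lambda$, that comes within $\beta$ of every point of norm at most $\Lambda$. For $z\in Z$ and $v\in V$, let $c_{z,v}=r^2$ if $\operatorname{dist}(v,hS_z)\ge r$, and let $c_{z,v}=0$ otherwise. One membership test, applied to the integer vector nearest to $v/h$, decides which case holds. Define the affine function
$$g_{z,v}(X)=y(z)-2v\cdot A(z)+\sigma(\|v\|^2-c_{z,v}).$$
For $\sigma>0$, writing $U=A/\sigma$ and $\Delta=\sigma y-\|A\|^2$, we have
$$\sigma g_{z,v}(X)=\Delta(z)+\sigma^2\big(\|U(z)-v\|^2-c_{z,v}\big).\tag{1}$$

Since $g_{z,v}(0)=1+\|v\|^2-c_{z,v}>0$, there is a point $p_{z,v}$ with $g_{z,v}(X)=g_{z,v}(0)(1-p_{z,v}\cdot X)$. The set $P$ consists of the origin, the points $\pm p_{z,v}$, and the points $\pm Ee$, where $e$ runs through an orthonormal basis of the $\eta$-space. Thus $X\in K$ exactly when every coordinate of $E\eta$ lies in $[-1,1]$ and
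$$0\le g_{z,v}(X)\le2g_{z,v}(0)\qquad(\forall z\in Z,\ v\in V).\tag{2}$$

**Lemma 3.1** *The width of $P$ is at most $2$ if the formula is satisfiable, and at least $2+\beta^2$ otherwise.*

**Proof:** Suppose that the formula is satisfiable, and take $U$ from (Y). Set
$$\sigma=\frac2{1+\langle\|U\|^2\rangle},\qquad\xi=\sigma-1,\qquad A=\sigma U,\qquad y=\sigma\|U\|^2 .$$
Then $\langle y\rangle=2-\sigma=1-\xi$, so these choices define a triple $X$. The values of $E\eta=y-\langle y\rangle$ at $0,\dots,2t-2$ are at most $1/50$ in absolute value, and hence so are its coordinates.

Here $\Delta=0$, so (1) gives $g_{z,v}(X)=\sigma(\|U(z)-v\|^2-c_{z,v})$. This is nonnegative because $U(z)\in hS_z$. It is at most $2g_{z,v}(0)$ because $\sigma\le2$ and $\|U(z)\|^2+2\|U(z)\|\|v\|<1$. So $X\in K$, and $\|X\|^2\ge\sigma(1-\xi)+\xi^2=1$.

Conversely, suppose that the width is less than $2+\beta^2\le2/\sqrt{1-\beta^2}$. Since $K$ is convex and symmetric, it contains an $X$ with $\|X\|^2=1-\beta^2$ and $\xi\ge0$. Then $1\le\sigma\le2$ and $\langle\eta^2\rangle\le2t/E^2\le\beta^2$. Therefore
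$$\langle\Delta\rangle=1-\xi^2-\langle\|A\|^2\rangle=\beta^2+\langle\eta^2\rangle\le2\beta^2 .$$

For $z\in Z$, Lemma 2.1(c) gives $\|U(z)\|^2\le\Lambda\langle\|A\|^2\rangle\le\Lambda$. So some $v_z\in V$ is within $\beta$ of $U(z)$. By (1) and (2), the polynomial $f=\Delta+4\beta^2$ satisfies
$$f(z)\ge c_{z,v_z}\ge0\qquad(\forall z\in Z).$$
In particular, $\langle|f|\rangle=\langle f\rangle\le6\beta^2$. As $f$ has degree at most $2t-2$, Lemma 2.1(c) now gives
$$c_{z,v_z}\le f(z)\le6\Lambda\beta^2<r^2 .$$
Hence $c_{z,v_z}=0$, and $\operatorname{dist}(U(z),hS_z)<r+\beta<2r$ for all $z\in Z$. By (N), the formula is satisfiable. $\square$

**Theorem 3.2** *Assume SETH. If $b,t$ are positive integers and $k=d+1-2t$ satisfies $b<k\le bt$, then the width in $\mathbb R^d$ is $(b,k)$-hard. Every LTAS for the width has order at least $d/2-\sqrt{2d}$.*

**Proof:** The first statement follows from Lemmas 2.2 and 3.1.

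The second is vacuous for $d\le8$. For $d\ge9$, take $u=\sqrt{(d+1)/2}$, $t=\lceil u\rceil$, and $b=\lceil(d+1)/t\rceil-2$. Then $0<k\le bt$, and
$$t+\frac{b+2}2\ \le\ t+\frac{u^2}t+\frac{t-1}{2t}\ =\ 2u+\frac{(t-u)^2}t+\frac{t-1}{2t}\ \le\ 2u+1 .$$
Consequently,
$$\frac{k-b}2=\frac{d+3}2-t-\frac{b+2}2\ \ge\ \frac{d+1}2-\sqrt{2d+2}\ \ge\ \frac d2-\sqrt{2d}\ >\ 0.\qquad\square$$

For the lower bound in result 3, take $b=\lfloor2s\rfloor$ and $t=\lceil(d+1)/(b+2)\rceil$. Then $k\le bt$, and $b+2>2s+1$ gives $k/2>d/2-d/(2s+1)-1$. If $k>b$, the theorem applies. If $k\le b$, reading the input already takes $\Omega(E^{k/2})$ time.

**Algorithm (Guessing + Sampling + Local Approximation).** We now show that a loss of order $\sqrt d$ is unavoidable in Theorem 3.2. Consider *norm maximization*: given a nonempty bounded intersection $K\subset\mathbb R^D$ of $m$ halfspaces, find a point of $K$ whose squared norm is within a factor $1-\varepsilon$ of the maximum.

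Let $x^*$ be an optimal point. Linear programs (LPs) and nearest-point problems over $K$ take $O(m)$ time [7]. Unless $K=\{0\}$, we can use $2D$ LPs to scale $K$ so that $1/\sqrt D\le\|x^*\|\le1$. An additive error of $O(\varepsilon)$ is then enough. The first step locates $x^*$ roughly.

**Lemma 3.3** *Let $0<\rho<1$, let $m\le\rho^{-\alpha}$, and put $\ell=D/(2\alpha+4)$. We can list $O(\rho^{\ell-D})$ points in $O(m\rho^{\ell-D})$ time so that, with probability at least $2/3$, one of them is within $\rho$ of $x^*$. The hidden constants depend only on $D$.*

**Proof:** Let $J\le D$ be the number of integers $j\ge0$ with $\ell+(\alpha+1)j<D$. For $j<J$, put
$$\theta_j=\rho^{(\ell+(\alpha+1)j)/D}\in(\rho,1).$$
The list has two parts.

*Guessing.* For each $j<J$ and each subspace $L$ spanned by at most $j$ of the $m$ normals, list a grid aligned with $L$ that comes within $\rho$ of every $x$ with $\|x\|\le1$ and $\operatorname{dist}(x,L)\le D\theta_j$. For each $j$ this gives $O(m^j\rho^{-j}(\theta_j/\rho)^D)=O(\rho^{\ell-D})$ points.

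*Sampling.* Draw $C\rho^{\ell-D}$ uniform points from $[-4,4]^D$, for a large constant $C$, and list their nearest points in $K$. (Projecting outside points onto a convex body is the device of Dudley [9] and of Bronshteyn and Ivanov [4].)

The vector $x^*$ lies in the normal cone $\mathcal N$ of $K$ at $x^*$. By Carathéodory's theorem, $x^*=v_0+\dots+v_{D-1}$, where each $v_j$ is a nonnegative multiple of the outer normal of a constraint that is tight at $x^*$. Order these vectors so that $v_j$ is the farthest of $v_j,\dots,v_{D-1}$ from $L_j=\operatorname{span}(v_0,\dots,v_{j-1})$. Call this distance $\tau_j$.

Case 1: $\tau_j\le\theta_j$ for some $j<J$. Then $\operatorname{dist}(x^*,L_j)\le D\theta_j$, and guessing succeeds.

Case 2: $\tau_j>\theta_j$ for all $j<J$. Let $e_0,\dots,e_{J-1}$ be the Gram–Schmidt orthonormalization of $v_0,\dots,v_{J-1}$. By the choice of order,
$$v_j=\tau_je_j+\sum_{i<j}\mu_{ij}\tau_ie_i,\qquad|\mu_{ij}|\le1 .$$
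Inverting this triangular system writes each $\tau_je_j$ as a combination of the $v_i$ with coefficients at most $2^D$ in absolute value. So every point of the box
$$B=\Big\{\sum_{j<J}u_je_j:\ |u_j|\le\frac{\theta_j}{D2^D}\Big\}$$
is a combination of the $v_i$ with coefficients in $[-1,1]$. Hence $x^*+B\subseteq\mathcal N$, which means that every point of $2x^*+B$ has $x^*$ as its nearest point in $K$.

The nearest-point map does not increase distances. Sampling therefore succeeds if some sample falls in the $\rho$-neighborhood of $2x^*+B$. This neighborhood lies in $[-4,4]^D$ and has volume $\Omega(\rho^D\prod_{j<J}(\theta_j/\rho))=\Omega(\rho^{D-\Sigma})$, where
$$\Sigma=\sum_{j<J}\frac{D-\ell-(\alpha+1)j}D\ \ge\ \frac{(D-\ell)^2}{2D(\alpha+1)}\ \ge\ \frac{D-2\ell}{2(\alpha+1)}\ =\ \ell .$$
The first inequality compares the decreasing sum with its integral. Each sample thus succeeds with probability $\Omega(\rho^{D-\ell})$. $\square$

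The second step uses the following result of Arya *et al.* [3, Theorem 2, with both summands equal to $K'/2$]. Given a polytope $K'\subset\mathbb R^D$ defined by $m$ halfspaces and $0<\varepsilon'\le1/2$, one can compute in $O(m\log(1/\varepsilon')+(1/\varepsilon')^{D/2})$ time a point set $Q$ such that $K'\subseteq\operatorname{conv}Q$ and, for every vector $u$,
$$\max_{q\in Q}u\cdot q\ \le\ \max_{x\in K'}u\cdot x+\varepsilon'\max_{x,x'\in K'}u\cdot(x-x').\tag{3}$$
If $K'$ is not full-dimensional, we apply this in its affine hull, which $O(1)$ LPs determine. The idea that a small region needs only a coarse relative approximation also appears in [2].

**Lemma 3.4** *Given a point $a$ and a number $\rho\in[\sqrt\varepsilon,1]$, in $O^*(m+(\rho^2E)^{D/2})$ time we can either return a point $x\in K$ or report failure. If $\|a-x^*\|\le\rho$, a point is returned and $\|x\|^2\ge\|x^*\|^2-O(\varepsilon)$.*

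**Proof:** Let $K_a=K\cap(a+[-\rho,\rho]^D)$, and report failure if it is empty. Compute $\mu=\max_{x\in K_a}a\cdot x$, and let
$$K'=\{x\in K_a:\ a\cdot x\ge\mu-D\rho^2\}.$$
Compute $Q$ with $\varepsilon'=\varepsilon/(2\rho^2)$. Let $q$ be its point of largest norm, and return a point $x\in K'$ maximizing $q\cdot x$.

Suppose that $\|a-x^*\|\le\rho$. On $K_a$, the squared norm exceeds the affine function $2a\cdot x-\|a\|^2$ by an amount between $0$ and $D\rho^2$. So $x^*\in K'$, and $\|q\|\ge\|x^*\|$.

By (3), $\|q-a\|=O(\rho)$. Since $K'$ has diameter $O(\rho)$, the function $q\cdot x=a\cdot x+(q-a)\cdot x$ varies by only $O(\rho^2)$ on $K'$. Applying (3) with $u=q$ shows that the returned point has $q\cdot x\ge\|q\|^2-O(\varepsilon)$. Hence $\|x\|^2\ge2q\cdot x-\|q\|^2\ge\|x^*\|^2-O(\varepsilon)$. $\square$

**Theorem 3.5** *Norm maximization with $m=E^s$ halfspaces has a Monte Carlo algorithm with running time $O^*(m+E^{(D+1)/2-D/(8s+8)})$. For every $m$, this is $O^*(E^{(D+3)/2-\sqrt{D/2}}\,m)$.*

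**Proof:** If $s\ge D/2$, apply Lemma 3.4 with $a=0$ and $\rho=1$.

Otherwise, put $\kappa=1-2s/D$, $\rho=E^{-\kappa/2}$, and $\alpha=2s/\kappa$, so that $m=\rho^{-\alpha}=(\rho^2E)^{D/2}$. Apply Lemma 3.4 to each point listed by Lemma 3.3, and keep the best answer. The time is $O^*(m\rho^{\ell-D})=O^*(E^{D/2-\kappa\ell/2})$, where
$$\frac{\kappa\ell}2=\frac{\kappa^2D}{8(s+\kappa)}\ \ge\ \frac{D-4s}{8(s+1)}\ \ge\ \frac D{8(s+1)}-\frac12 .$$
The second bound follows from $(s+1)+D/(8s+8)\ge\sqrt{D/2}$. $\square$

The theorem also applies when only some coordinates $X$ count toward the norm. We simply shrink the other coordinates until they are $O(\sqrt\varepsilon\max\|X\|)$.

For the width, assume that $P$ is full-dimensional, since otherwise the answer is 0. The reciprocal of the width is the maximum of $\|X\|$ subject to $Y\le p\cdot X\le Y+1$ for all $p\in P$ [5]. Taking $D=d+1$ and $m=2n$ gives the upper bounds for the width in results 2 and 3.

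## 4 Smallest Enclosing Cylinder

For cylinders, the distance function supplies the quadratic terms itself, so no dimensions are lost to lifting. We treat the general problem of finding a $b$-dimensional flat that minimizes the largest distance to $P$. We call this distance the *radius*.

**Lower Bound (Curves + Nets).** Let $t=d-b\ge2$, and let $I$ contain all $k=bt$ positions. We take $P$ to be a symmetric set of unit vectors. Symmetric instances were also used in [12, 15]. By convexity, some optimal flat is a linear subspace $F$. With $G=F^\perp$, its squared radius is
$$1-\min_{p\in P}\operatorname{dist}(p,G)^2 .$$
We thus seek a $t$-dimensional subspace $G$ that stays away from $P$.

For $z\in Z$, consider the $(b+1)$-dimensional subspace
$$H_z=\{(u,\mu\lambda(z)):\ u\in\mathbb R^b,\ \mu\in\mathbb R\}\subseteq\mathbb R^b\times\mathbb R^t .$$
Call a unit vector of $H_z$ *good* if $\mu\ne0$ and $\operatorname{dist}(u/\mu,hS_z)<2r$, and *bad* otherwise.

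On the unit sphere of each $H_z$, take a symmetric $(\beta/4)$-net of size $O(\beta^{-b})$. Put into $P$ the net points that are within $\beta/4$ of a bad vector of $H_z$. The good vectors form disjoint open caps bounded by quadrics, and rounding $u/(\mu h)$ identifies the only cap that can contain a given point. So each net point can be tested in polynomial time.

**Lemma 4.1** *The optimal squared radius is at most $1-9\beta^2/16$ if the formula is satisfiable, and at least $1-\beta^2/16$ otherwise.*

**Proof:** Suppose that the formula is satisfiable. Take $U=hA_x$ from (Y), and let $G$ be the kernel of the map $(u,q)\mapsto u-hxq$. This map has norm at most $\sqrt2$, and it sends a bad vector $(u,\mu\lambda(z))$ to $u-\mu U(z)$.

If $|\mu|\ge1/(4\Lambda)$, the image has length at least $2r|\mu|\ge3\beta/2$, because $U(z)\in hS_z$. If $|\mu|<1/(4\Lambda)$, then $\|u\|\ge0.9$ and $\|\mu U(z)\|\le1/40$, so the image is longer still. Every bad vector is therefore at distance at least $\beta$ from $G$, and every point of $P$ is at distance at least $3\beta/4$.

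Conversely, let $G$ be any $t$-dimensional subspace. By counting dimensions, it contains a unit vector of each $H_z$. If one of these vectors is bad, then $G$ is within $\beta/4$ of a point of $P$, and the squared radius is at least $1-\beta^2/16$.

If all are good, then for each $z\in Z$ the subspace $G$ contains a vector $(u_z,\lambda(z))$ with $\operatorname{dist}(u_z,hS_z)<2r$. Since $\lambda(0),\dots,\lambda(t-1)$ is the standard basis, the vectors for $z=0,\dots,t-1$ span $G$. Hence $u_z=U(z)$ for all $z\in Z$, where $U$ is the curve through $u_0,\dots,u_{t-1}$. By (N), the formula is satisfiable. $\square$

The two radii differ by at least $\beta^2/4$, so Lemma 2.2 applies.

**Theorem 4.2** *Assume SETH. For $1\le j\le d-2$, fitting a $j$-flat in $\mathbb R^d$ is $(j,\,j(d-j))$-hard. In particular, every LTAS for the smallest enclosing cylinder has order at least $d/2-1$.* $\square$

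> **Remark:** The exponent $j(d-j)/2$ is the one that Chan's cone method [5] suggests. Choose $O(E^{j(d-j)/2})$ subspaces so that every $j$-dimensional subspace is within angle $\sqrt\varepsilon$ of one of them. For each, write the flat as the graph of an affine map over the chosen subspace, and measure distances orthogonally to that subspace. This gives one convex program per subspace and a $(1+O(\varepsilon))$-factor approximation in $O(E^{j(d-j)/2}n)$ time. Under SETH, no algorithm takes time polynomially smaller than the number of these programs.

## 5 Minimum-Width Annulus

Let $w^*$ denote the minimum width of an enclosing annulus.

**Lower Bound (Reusing the Width Instance).** The set $P$ of Lemma 3.1 is symmetric, contains the origin, and has a point of norm $E$. These properties force any thin enclosing annulus to be almost a slab.

Consider an enclosing annulus with center $x$, radii $y\le z$, and width $\omega=z-y\le3$. Then $z\ge E$ and $\|x\|\ge y\ge E-3$. For $p\in P$, both $\|x-p\|$ and $\|x+p\|$ lie in $[y,z]$, so $4|p\cdot x|\le z^2-y^2$. Hence $P$ lies in a slab of width at most
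$$\frac{z^2-y^2}{2y}=\omega+\frac{\omega^2}{2y}\ \le\ \omega+\frac5E\ \le\ \omega+\frac{\beta^2}2 .$$
By Lemma 3.1, $w^*\le2$ if the formula is satisfiable, and $w^*\ge2+\beta^2/2$ otherwise. Theorem 3.2 therefore holds for the annulus as well.

**Algorithm (Grid + Norm Maximization).** We use the linearization of [5], but place the origin at the center of the smallest enclosing ball of $P$. This choice lets us treat narrow and wide annuli together.

Using the linear-time constant-factor approximation of [5], dispose of the case $w^*=0$, and scale so that $1\le w^*=O(1)$. Let $R$ be the radius of the smallest enclosing ball. A ball is an annulus, so $R\ge w^*$. Consider the bounded polytope of all $(X,\zeta,\theta)\in\mathbb R^d\times[0,1]^2$ with
$$0\ \le\ \theta+\zeta\,\frac{\|p\|^2-R^2}R-2p\cdot X\ \le\ 1\qquad(\forall p\in P).\tag{4}$$
On this polytope, define
$$T_0=\|X\|^2+\zeta^2-\theta\zeta/R,\qquad T_1=T_0+\zeta/R,\qquad F=\sqrt{\max\{T_0,0\}}+\sqrt{T_1}.$$
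Note that $T_1\ge\|X\|^2+\zeta^2$.

**Lemma 5.1** *Every feasible triple with $F>0$ yields an enclosing annulus of width at most $1/F$. Some feasible triple has $F=1/w^*$, $T_0\ge0$, and $\|X\|^2\le2\sqrt{T_0T_1}$.*

**Proof:** If $\zeta=0$, then (4) describes a slab of width $1/(2\|X\|)=1/F$. Otherwise, put $\mu=\zeta/R=T_1-T_0$ and $x=X/\mu$. Then (4) reads $T_0\le\mu^2\|p-x\|^2\le T_1$. This annulus has width $1/F$ if $T_0\ge0$. If $T_0<0$, it has width $\sqrt{T_1}/\mu\le1/\sqrt{T_1}=1/F$.

Now take an optimal annulus, with center $x$ and radii $y<z$. Put
$$\mu=\frac1{z^2-y^2},\qquad X=\mu x,\qquad\zeta=\mu R,\qquad\theta=\mu(R^2+\|x\|^2-y^2).$$
The middle expression of (4) equals $\mu(\|p-x\|^2-y^2)$, so (4) holds. The origin is a convex combination of points of $P$ of norm $R$, and averaging (4) over them gives $\theta\in[0,1]$. Also $\zeta\le1$, because $R\le z$ and $w^*\ge1$.

We have $\sqrt{T_0}=\mu y$ and $\sqrt{T_1}=\mu z$, so $F=1/w^*$. Finally, $\zeta\ge\mu w^*=\sqrt{T_1}-\sqrt{T_0}$, and therefore $\|X\|^2\le T_1-\zeta^2\le2\sqrt{T_0T_1}$.

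If the optimum is a slab, write it in the form (4) with $\zeta=0$. The same averaging gives $\theta\in[0,1]$, and $T_0=T_1=\|X\|^2$. $\square$

Divide the square of pairs $(\zeta,\theta)$ into $O(E^4)$ cells of side at most $\varepsilon^2$. For each cell in which (4) is feasible, maximize $\|X\|$ by Theorem 3.5, with $D=d+2$ and $m=2n+4$. Return the annulus of the triple with the largest $F$.

For correctness, only the cell containing the optimal triple of Lemma 5.1 matters. With probability at least $2/3$, the triple found there has
$$\|X'\|^2\ge(1-\varepsilon)\|X\|^2\ge\|X\|^2-2\varepsilon\sqrt{T_0T_1}.$$
Since $R\ge1$, its values $T_0'$ and $T_1'$ then satisfy
$$T_i'\ \ge\ \sqrt{T_i}\,\big(\sqrt{T_i}-2\varepsilon\sqrt{T_{1-i}}\big)-O(\varepsilon^2)\qquad(i=0,1).$$
It follows that $\sqrt{\max\{T_i',0\}}\ge\sqrt{T_i}-2\varepsilon\sqrt{T_{1-i}}-O(\varepsilon)$. Adding the two inequalities gives $F'\ge(1-2\varepsilon)F-O(\varepsilon)=(1-O(\varepsilon))/w^*$.

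The order of this scheme is $4+(d+5)/2-\sqrt{(d+2)/2}$. We conclude:

**Theorem 5.2** *The minimum-width annulus has a Monte Carlo LTAS of order $d/2-\sqrt{d/2}+7$. Under SETH, every LTAS for it has order at least $d/2-\sqrt{2d}$.* $\square$
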